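\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bfO}{\mathbf{O}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calZ}{\mathcal{Z}}

\begin{document}

\title{Off-policy estimation in adaptive environments:\\ the necessity of online learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
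\maketitle

\begin{abstract}
An augmented inverse propensity weighting (\textsf{AIPW}) estimator built on online regression has risk at most the sum of an oracle variance, an approximation error and a regret term. We prove converses to this guarantee, valid for all estimators, when the environment as well as the behavior policy may react to the past. Our main tool is a mirror theorem: under any design with strict overlap, every instance has exactly the same data distribution as a mixture of nearby instances in which the error of the oracle estimator is nearly reversed. This gives a finite-sample lower bound with leading constant one and shows that any gain over the oracle variance is repaid almost in full. We deduce that, in a sequential A/B test and for every function class, the optimal second-order risk of competing with the class and with a given baseline forecast equals the minimax regret of online regression. The leading constant is exact whenever the regret grows faster than $\log n$. Finally, a convex outcome model admits an efficient estimator if and only if it is online learnable. In particular, monotone and bounded-variation models admit none, although they are Donsker classes.
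\end{abstract}

\section{Introduction}

Regression adjustment is the standard way to reduce variance in causal inference and off-policy evaluation. With i.i.d.\ data, any consistent regression method leads to an efficient estimator through cross-fitting \cite{dml}. For adaptively collected data, Lee and Ma \cite{leema} instead train the regression by online learning over a class $\calF$. They prove the oracle inequality
\begin{equation}\label{eq:leema}
\E\big[(\hat\tau^{\textsf{AIPW}}-\tau)^2\big]\le\frac1n\Big(v_*^2+\inf_{\mu\in\calF}\|\mu-\mu^*\|_{(n)}^2+\frac{\E[\textsf{Regret}]}{n}\Big),
\end{equation}
where $v_*^2$ is the normalized variance of the oracle that knows the outcome regression $\mu^*$.

The proof of \eqref{eq:leema} uses only martingale structure. It therefore applies when contexts and outcomes also depend on the past, as they do in mobile health trials, in time-series experiments, and on platforms whose users respond to earlier decisions \cite{boruvka,bojinov,waudby}. We call such environments \emph{adaptive}. Two questions decide whether \eqref{eq:leema} describes the estimation problem or only one method for it.
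\begin{itemize}
\item \textbf{The variance term}: Is $v_*^2$ the true limit at every instance and under every behavior policy?
\item \textbf{The regret term}: The statistician sees all the data before reporting one number, and is never asked to predict. Online learning can also be far harder than batch learning. Must an arbitrary estimator nevertheless pay the online regret?
\end{itemize}
We answer both questions affirmatively for adaptive environments. In the static model of \cite{leema}, with i.i.d.\ contexts and a fixed outcome law, both answers are negative, as we explain in Section~\ref{sec:lower}.

\subsection{Main contributions}
\begin{itemize}
\item First, we prove a mirror theorem (Theorem~\ref{thm:mirror}). It gives the lower bound $v_*^2-O(\log n/n)$ on the normalized local Bayes risk around every instance, for every design with strict overlap. No stability condition is needed. It also shows that an estimator which gains $\Delta$ at one instance loses almost $\Delta$ nearby.
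\item Second, we show that the regret term is necessary for every function class, with the exact leading constant (Theorem~\ref{thm:regret}). Among estimators that essentially never do worse than adjusting by a given baseline forecast, \textsf{AIPW} with a minimax online learner is optimal up to $O(\log n/n^2)$ in mean-squared error.
\item Third, we show that efficient estimation in a well-specified convex model is equivalent to online learnability (Theorem~\ref{thm:equiv}). This holds with a fixed outcome law and a known context mechanism. It can fail for discrete models (Proposition~\ref{prop:thresholds}).
\end{itemize}
The last two results are proved for the simplest design, the fair-coin A/B test. None of our lower bounds assumes unbiasedness, regularity or any form for the estimator.

\subsection{Related works}

\paragraph{Lower bounds in static environments}
For i.i.d.\ data, Mou, Wainwright and Bartlett \cite{mou} prove finite-sample local minimax bounds up to constants, and relate the attainability of the oracle variance to the classical fat-shattering dimension. With adaptive policies in a static environment, efficiency bounds are governed by the average design \cite{armstrong,zhang,shen,li}. Lower bounds for adaptive linear regression appear in \cite{khamaru,lin}. Online learning is used for adaptive Neyman allocation with linear adjustment in \cite{chen}.

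\paragraph{Adaptive environments and online learning}
Martingale estimators of running-average effects and policy values are studied in \cite{bojinov,malenica,waudby}, and sequential entropy appears as a sufficient condition in \cite{malenica,leema}. The minimax regret is characterized by sequential complexities in \cite{rs,rst}. The closest converse we know is due to Alon et al.\ \cite{alln}: uniform laws of large numbers under adversarial sampling hold exactly for classes of finite Littlestone dimension. That result concerns sample averages, uniformly over a class. Ours concern all estimators of a single functional.

\paragraph{Techniques}
Drifts that are invisible in a process's own filtration are classical in the theory of enlargement of filtrations \cite{jy} and in Kyle's model of insider trading \cite{kyle}. We transfer such a drift to an arbitrary experiment by Skorokhod embedding. The extraction of thresholds from shattered trees goes back to Shelah and Hodges \cite{hodges}. It was used for private learning in \cite{almm}, and a real-valued version appears in \cite{dg}.

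\section{Problem formulation}

Let $\mathbb X$ be a standard Borel context space and $\mathbb A$ a finite action set. Outcomes lie in $[-1,1]$. Write $\bfO_i=(X_1,A_1,Y_1,\dots,X_i,A_i,Y_i)$. Round $i\in[n]$ consists of three draws:
\begin{enumerate}[label=(\roman*)]
\item a context $X_i\sim\Xi_i(\cdot\mid\bfO_{i-1})$;
\item an action $A_i\sim\pi_i(X_i,\bfO_{i-1};\cdot)$, from a known behavior policy;
\item an outcome $Y_i\sim\Gamma_i(\cdot\mid\bfO_{i-1},X_i,A_i)$.
\end{enumerate}
An \emph{instance} is a collection of kernels $\calI=(\Xi_i,\Gamma_i)_{i\in[n]}$, and $\bbP_\calI$ is the law of $\bfO_n$. The instance is \emph{static} if the kernels depend on neither $i$ nor $\bfO_{i-1}$. The essential difference from the static model lies in (i), since a context that records the history turns (iii) into a fixed kernel.

Let $\mu_i(x,a)$ be the mean of $\Gamma_i(\cdot\mid\bfO_{i-1},x,a)$, with the dependence on $\bfO_{i-1}$ suppressed. Given a known evaluation function $g$, our target is
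\[
\tau(\calI):=\frac1n\sum_{i=1}^n\tau_i,\qquad\text{where}\quad \tau_i:=\E_\calI[h_i(X_i)\mid\bfO_{i-1}],\quad h_i(x):=\sum_{a}g(x,a)\mu_i(x,a).
\]
This is a running-average policy value or treatment effect, and it is random in general. For static instances it is the off-policy value of \cite{leema}. We call $(g,\pi_1,\dots,\pi_n)$ the \emph{design} and assume the following throughout.

\begin{assumption}[Strict overlap]
\normalfont $|g(x,a)|\le B\,\pi_i(x,\mathbf o;a)$ for all $i,x,\mathbf o,a$.
\end{assumption}

Put $w_i:=g(X_i,A_i)/\pi_i(X_i,\bfO_{i-1};A_i)$. The \emph{A/B test} is the design with $\mathbb A=\{\pm1\}$, $\pi_i\equiv1/2$ and $g(x,a)=a$. For this design $\tau$ is the average treatment effect, $B=2$ and $w_i^2=4$.

An estimator is any measurable function $\hat\tau$ of $\bfO_n$. Its normalized risk and the oracle variance are
\begin{align*}
\calR(\hat\tau,\calI)&:=n\,\E_\calI\big[\{\hat\tau-\tau(\calI)\}^2\big],\\
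v_*^2(\calI)&:=\frac1n\sum_{i=1}^n\E_\calI\big[\{h_i(X_i)-\tau_i\}^2+w_i^2\{Y_i-\mu_i(X_i,A_i)\}^2\big].
\end{align*}
For a fixed function $\mu$ on $\mathbb X\times\mathbb A$, the first two terms of \eqref{eq:leema} become
\begin{equation}\label{eq:U}
\begin{split}
U(\calI,\mu)&:=v_*^2(\calI)+\frac1n\sum_{i=1}^n\E_\calI\big[w_i^2(\mu-\mu_i)^2(X_i,A_i)\big]\\
&\phantom{:}=\frac1n\sum_{i=1}^n\E_\calI\big[\{h_i(X_i)-\tau_i\}^2+w_i^2\{Y_i-\mu(X_i,A_i)\}^2\big].
\end{split}
\end{equation}
The \emph{excess} of an estimator over a class $\calG$ of such functions is
\[
\calE(\hat\tau,\calG):=n\,\sup_{\calI}\Big\{\calR(\hat\tau,\calI)-\inf_{\mu\in\calG}U(\calI,\mu)\Big\}.
\]
It is the smallest number that can replace the regret in \eqref{eq:leema} for the estimator $\hat\tau$. The letter $C$ denotes a universal constant that may change from line to line.

\section{\textsf{AIPW} estimators and their non-asymptotic guarantees}\label{sec:upper}

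We first record the guarantee that our lower bounds will match. Given functions $\hat\mu_i$ computed from $\bfO_{i-1}$, the \textsf{AIPW} estimator is
\begin{equation}\label{eq:aipw}
\hat\tau^{\textsf{AIPW}}:=\frac1n\sum_{i=1}^n\Big[w_i\{Y_i-\hat\mu_i(X_i,A_i)\}+\sum_ag(X_i,a)\hat\mu_i(X_i,a)\Big].
\end{equation}
Under every instance, the $i$-th summand has conditional mean $\tau_i$ given $\bfO_{i-1}$. The choice $\hat\mu_i=\mu_i$ gives the \emph{oracle estimator} $\hat\tau^*_\calI$, whose risk at $\calI$ is $v_*^2(\calI)$.

Let $\calF$ be a non-empty class of functions from a covariate space $\calZ$ to $[-1,1]$. Its minimax regret for online regression \cite{rs} is
\[
\calV_n(\calF):=\sup_{z_1}\inf_{\hat y_1}\sup_{y_1}\cdots\sup_{z_n}\inf_{\hat y_n}\sup_{y_n}\Big[\sum_{i=1}^n(y_i-\hat y_i)^2-\inf_{f\in\calF}\sum_{i=1}^n\{y_i-f(z_i)\}^2\Big],
\]
where $\hat y_i,y_i\in[-1,1]$. The class is \emph{online learnable} if $\calV_n(\calF)=o(n)$. As is customary, we assume that the minimax forecaster can be chosen measurably. This is used only in upper bounds.

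In this section and in Section~\ref{sec:regret}, a context is a pair $x=(z,m)\in\calZ\times[-1,1]$. The second entry is a \emph{baseline forecast} of the outcome, such as the output of a model already in use. We view $f\in\calF$ as the function $(x,a)\mapsto f(z)$, and we write $\mathsf m$ for the function $(x,a)\mapsto m$.

\begin{prop}\label{prop:upper}
For every design and every $\calF$, there is an \textnormal{\textsf{AIPW}} estimator with
\[
\calE(\hat\tau,\calF)\le B^2\calV_n(\calF)+6B^2\qquad\text{and}\qquad\calE(\hat\tau,\{\mathsf m\})\le6B^2.
\]
There is also one that ignores the baseline and has $\calE(\hat\tau,\calF)\le B^2\calV_n(\calF)$.
\end{prop}

The proof, in Appendix~\ref{app:upper}, is the argument of \cite{leema} with two standard additions. Subsampling removes the weights from the regret, and exponential weighting incorporates the baseline.

\section{Lower bounds: the oracle variance and the regret}\label{sec:lower}

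\subsection{Can an estimator improve on the oracle variance?}

Our first result applies to every design and every instance.

\begin{thm}[Mirror theorem]\label{thm:mirror}
Fix a design, an instance $\calI$ and $\rho\in[0,1)$, and let
\[
\delta_n:=\frac{CB^2\log(en)}{(1-\rho)\,n}.
\]
There is a family of instances $\calI_\theta$, with outcome means $\mu_i^\theta$ and values $\tau_i^\theta$, and a prior on $\theta$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The mixture has the same data distribution as $\calI$, that is, $\E_\theta\bbP_{\calI_\theta}=\bbP_\calI$.
\item The mixture is local:
\[
\E_\theta\E_{\calI_\theta}\Big[\frac1n\sum_{i=1}^n\big\{w_i^2(\mu_i^\theta-\mu_i)^2(X_i,A_i)+(\tau_i^\theta-\tau_i)^2\big\}\Big]\le\delta_n.
\]
\item Every estimator satisfies
\begin{equation}\label{eq:mirror}
\rho\,\calR(\hat\tau,\calI)+\E_\theta\calR(\hat\tau,\calI_\theta)\ \ge\ (1+\rho)\,v_*^2(\calI)+\frac n2\,\E_\calI\big[(\hat\tau-\hat\tau^*_\calI)^2\big]-\delta_n.
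\end{equation}
The oracle estimator satisfies $\E_\theta\calR(\hat\tau^*_\calI,\calI_\theta)\le v_*^2(\calI)$, so \eqref{eq:mirror} is tight up to $\delta_n$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:mirror}. Under the mixture, the conditional mean of the oracle's error given the data is approximately $-\rho$ times its error under $\calI$. A correction that helps under one explanation of the data therefore hurts under the other, and no test can separate the two.

With $\rho=0$, the theorem says that the Bayes risk of a prior at root-mean-square distance $O(B\sqrt{\log n/n})$ from $\calI$ is $v_*^2(\calI)-O(B^2\log n/n)$. With $\rho$ near one, it says that a gain of $\Delta$ at $\calI$ costs at least $\rho\Delta-\delta_n$ nearby. Superefficiency is much cheaper in regular parametric models \cite{bickel}. For example, if $\xi\sim N(\vartheta,1)$, Stein's formula shows that $\xi-\epsilon\tanh\xi$ gains order $\epsilon$ at $\vartheta=0$ and loses at most $\epsilon^2$ anywhere. The linear exchange rate in \eqref{eq:mirror} is what allows us to identify second-order terms.

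\paragraph{Static instances}
Theorem 4.1 of \cite{leema} states a lower bound of order $v_*^2/n$ over static instances, with a universal constant when the policies are Markov. For bounded outcomes this cannot hold. Let $X_i$ be uniform on $\{\pm1\}$, let $g(x,a)=\mathbf 1\{a=1\}$, and let $Y_i\in\{\pm1\}$ have mean $X_i/2$. Play action $1$ with probability $1/2$ in the first $n/2$ rounds and with probability $\epsilon$ afterwards. Then $v_*^2\ge3/(8\epsilon)$. However, inverse propensity weighting on the first half has $\calR\le4$ at every static instance. The proof in \cite{leema} uses one index for both the perturbation and the round, which in effect lets the outcome law vary with time. Theorem~\ref{thm:mirror} shows that $v_*^2$ is the right quantity, with constant one, when the environment may adapt.

\subsection{The regret term is necessary}\label{sec:regret}

We now state the converse to \eqref{eq:leema}.

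\begin{thm}[Converse to the oracle inequality]\label{thm:regret}
In the A/B test, for every class $\calF$, every $n$, every estimator $\hat\tau$ and every $\rho\in[0,1)$,
\begin{equation}\label{eq:regret}
\rho\,\calE(\hat\tau,\calF)+\calE(\hat\tau,\{\mathsf m\})\ \ge\ 4\rho\,\calV_n(\calF)-\frac{C\log(en)}{1-\rho}.
\end{equation}
\end{thm}

\begin{cor}\label{cor:regret}
In the A/B test, write $\calV=\calV_n(\calF)$ and $\ell=\log(en)$.
\begin{enumerate}[label=(\roman*)]
\item Every estimator satisfies $\calE(\hat\tau,\calF)\ge4\calV-2\,\calE(\hat\tau,\{\mathsf m\})-C\ell$.
\item The minimax total excess satisfies
\[
4\calV-C\big(\sqrt{\calV\ell}+\ell\big)\ \le\ \inf_{\hat\tau}\big\{\calE(\hat\tau,\calF)+\calE(\hat\tau,\{\mathsf m\})\big\}\ \le\ 4\calV+48.
\]
\item For the single class $\calF\cup\{\mathsf m\}$,
\[
2\calV-C\big(\sqrt{\calV\ell}+\ell\big)\ \le\ \inf_{\hat\tau}\calE(\hat\tau,\calF\cup\{\mathsf m\})\ \le\ 4\calV+24.
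\]
\end{enumerate}
\end{cor}

Both are proved in Appendix~\ref{app:regret}. No convexity or entropy condition is placed on $\calF$. Whenever $\calV_n(\calF)/\log n\to\infty$, the minimax total excess is $(1+o(1))\,4\calV_n(\calF)$. By rescaling $g$ and using Proposition~\ref{prop:upper}, its worst case over designs with overlap constant $B$ is then $(1+o(1))B^2\calV_n(\calF)$. The theorem does not determine the constant when the regret is of order $\log n$.

The proof uses $\calE(\hat\tau,\calF)$ only on fixed finite populations with no treatment effect, and $\calE(\hat\tau,\{\mathsf m\})$ only on adaptive instances where the baseline is almost exactly correct. Thus a method that improves on online learning for fixed populations must pay a corresponding price in some adaptive environment.

\subsection{Consequences for well-specified outcome models}

For a qualitative equivalence, neither a baseline nor a changing outcome law is needed. In this subsection $\mathbb X=\calZ$ and the design is the A/B test.

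Call an instance \emph{well specified} if all the $\Gamma_i$ equal one kernel $\Gamma(\cdot\mid z,a)$ whose mean is $f_a(z)$, with $f_{+1},f_{-1}\in\calF$. The context kernels remain arbitrary. Estimators $\hat\tau_n$ are \emph{efficient on $\calF$} if
\[
\limsup_{n\to\infty}\ \sup_{\calI\text{ well specified}}\big\{\calR(\hat\tau_n,\calI)-v_*^2(\calI)\big\}\le0.
\]
The class is \emph{star-shaped} if it contains the segments joining some $f^*\in\calF$ to all its other members. Every convex class is star-shaped.

\begin{thm}[Efficiency is equivalent to online learnability]\label{thm:equiv}
For every class $\calF$, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $\calF$ is online learnable;
\item some sequence of estimators satisfies $\calE(\hat\tau_n,\calF)=o(n)$.
\end{enumerate}
If $\calF$ is star-shaped, or contains all constant functions with values in $[-1,1]$, these are also equivalent to:
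\begin{enumerate}[label=(\alph*),start=3]
\item some sequence of estimators is efficient on $\calF$.
\end{enumerate}
The equivalences remain true if the estimator is told the context kernels $\Xi_1,\dots,\Xi_n$.
\end{thm}

See Appendix~\ref{app:equiv} for the proof. As an example, take the non-decreasing functions from $[0,1]$ to $[-1,1]$, or those of total variation at most two. These classes are convex and Donsker. In the static A/B test, sample splitting therefore gives both efficiency and an oracle inequality with vanishing remainder. But they contain all threshold functions, so bisection gives $\calV_n(\calF)\ge n$. With adaptive contexts, no estimator is efficient on them.

Some hypothesis on $\calF$ is needed for (c) to imply (a).

\begin{prop}\label{prop:thresholds}
The class $\{z\mapsto2\cdot\mathbf 1\{z>s\}-1:s\in\mathbb R\}$ is not online learnable, but it admits efficient estimators.
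\end{prop}

The proof is in Appendix~\ref{app:thresholds}. We do not know a characterization of (c) for arbitrary classes.

\appendix

\section{Two lemmas on online learning and their proofs}

Both lemmas are versions of known facts \cite{rs,hodges,dg}, and we prove the forms we need. A \emph{tree} of depth $n$ with values in a set is a sequence of maps from $\{\pm1\}^{i-1}$ to that set, for $i\in[n]$. Along a path $\epsilon\in\{\pm1\}^n$, we write $z_i$ for $z_i(\epsilon_1,\dots,\epsilon_{i-1})$.

\begin{lemma}\label{lem:hard}
For every $\eta>0$ there is a $\calZ\times[-1,1]$-valued tree $(z_i,m_i)_{i\in[n]}$ with the following property. If $\epsilon$ is the random path with $\E[\epsilon_i\mid\epsilon_1,\dots,\epsilon_{i-1}]=m_i$, then
\[
\E\Big[\sum_{i=1}^n(\epsilon_i-m_i)^2-\inf_{f\in\calF}\sum_{i=1}^n\{\epsilon_i-f(z_i)\}^2\Big]\ge\calV_n(\calF)-\eta.
\]
\end{lemma}

\begin{proof}
For a prefix $s=(z_1,y_1,\dots,z_t,y_t)$, let $\Phi_t(s)$ be the supremum, over trees for the remaining rounds, of
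\[
\E\Big[\sum_{i>t}(\epsilon_i-m_i)^2-\inf_{f\in\calF}\Big\{\sum_{i\le t}(y_i-f(z_i))^2+\sum_{i>t}(\epsilon_i-f(z_i))^2\Big\}\Big].
\]
The function $y_t\mapsto y_t^2+\Phi_t(s)$ is obtained from affine functions by suprema and expectations, so it is convex. Hence, for a prefix $s$ of length $t-1$, the function $y\mapsto(y-\hat y)^2+\Phi_t(s,z,y)$ is convex and is maximized at $y=\pm1$. Let $\E_m$ denote expectation over a sign $\epsilon$ with mean $m$. By the minimax theorem, for every $z$,
\begin{align*}
\inf_{\hat y}\sup_y\big\{(y-\hat y)^2+\Phi_t(s,z,y)\big\}
&=\max_m\min_{\hat y}\E_m\big[(\epsilon-\hat y)^2+\Phi_t(s,z,\epsilon)\big]\\
&=\max_m\E_m\big[(\epsilon-m)^2+\Phi_t(s,z,\epsilon)\big]\le\Phi_{t-1}(s).
\end{align*}
The last step joins two nearly optimal trees under the root $(z,m)$. Since $\Phi_n$ is minus the best loss in $\calF$, backward induction gives $\calV_n(\calF)\le\Phi_0$.
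\end{proof}

A class \emph{$\gamma$-shatters} a $\calZ$-valued tree $(z_i)$ if there is a real-valued witness tree $(s_i)$ such that, for every path $\epsilon$, some $f$ in the class has $\epsilon_i(f(z_i)-s_i)\ge\gamma/2$ for all $i$. If the depth of $\gamma$-shattered trees is bounded for every $\gamma>0$, then $\calV_n(\calF)=o(n)$ \cite{rs,rst}.

\begin{lemma}\label{lem:thr}
Suppose that $\calF$ is not online learnable, and let $f^*\in\calF$. There are $c_0\ne c_1$ and $c^*$ in $[-1,1]$ with the following property. For every $N$ and $\eta>0$, there exist $z_1,\dots,z_N\in\calZ$ and $f_0,\dots,f_N\in\calF$ with
\[
|f_l(z_j)-c_0|\le\eta\ \ (j\le l),\qquad|f_l(z_j)-c_1|\le\eta\ \ (j>l),\qquad|f^*(z_j)-c^*|\le\eta\ \ (j\in[N]).
\]
\end{lemma}

\begin{proof}
For some $\gamma>0$, the class $\gamma$-shatters arbitrarily deep trees. We show by induction on $M$ that if a class $\gamma$-shatters a tree of sufficiently large depth, depending only on $M$ and $\gamma$, then it has members $f_1,\dots,f_M$ and the tree has nodes $z_1,\dots,z_M$ with
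\begin{equation}\label{eq:order}
|f_j(z_i)-f_i(z_j)|\ge\gamma/4\qquad\text{for all }i<j.
\end{equation}
The case $M=1$ is trivial. Otherwise, pick any member $f_1$. Partition $[-1,1]$ into $q=\lceil8/\gamma\rceil$ intervals of length at most $\gamma/4$, and color each node $z$ by the interval containing $f_1(z)$. A $q$-colored complete binary tree of depth $qd$ contains a monochromatic embedded complete subtree of depth $d$; this follows by iterating the two-color statement in \cite{hodges,almm}. The subtree is again shattered.

Let $z_1$ be its root and $s$ the witness there. The color interval is at distance at least $\gamma/4$ from one of the half-lines $(-\infty,s-\gamma/2]$ and $[s+\gamma/2,\infty)$. The functions whose value at $z_1$ lies in that half-line shatter the corresponding branch of the subtree. Applying the induction hypothesis to them proves \eqref{eq:order}.

Now color each pair $i<j$ by the cube of side at most $1/N$, in a fixed finite partition of $[-1,1]^3$, that contains $(f_j(z_i),f_i(z_j),f^*(z_i))$. For large $M$, Ramsey's theorem gives $2N+1$ indices on which the color is constant. Keep the functions in odd positions and the points in even positions. This proves the claim with $\eta=1/N$, for a triple $(c_0,c_1,c^*)$ that depends on $N$ and has $|c_0-c_1|\ge\gamma/4$. Any limit point of these triples works for all $N$ and $\eta$.
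\end{proof}

\section{Proofs for Section \ref{sec:upper}}\label{app:upper}

\subsection{Proof of Proposition \ref{prop:upper}}

The $i$-th summand in \eqref{eq:aipw} has conditional mean $h_i(X_i)$ given $(\bfO_{i-1},X_i)$. Its conditional variance is at most the conditional second moment of $w_i\{Y_i-\hat\mu_i(X_i,A_i)\}$. The summands minus $\tau_i$ are martingale differences. By \eqref{eq:U}, for every $\mu$,
\begin{equation}\label{eq:reduction}
n\big\{\calR(\hat\tau^{\textsf{AIPW}},\calI)-U(\calI,\mu)\big\}\le\E_\calI\sum_{i=1}^nw_i^2\big[\{Y_i-\hat\mu_i(X_i,A_i)\}^2-\{Y_i-\mu(X_i,A_i)\}^2\big].
\end{equation}

Take a minimax forecaster for $n$ rounds. Its regret against any $f\in\calF$ is at most $\calV_n(\calF)$ on shorter sequences as well, since they can be padded with examples $(z,f(z))$. Write $Z_i$ for the covariate in $X_i$. After round $i$, pass $(Z_i,Y_i)$ to the forecaster with probability $w_i^2/B^2$, using an external coin. Let $\tilde f_i$ be its prediction rule before round $i$, and let $\hat f_i$ be the average of $\tilde f_i$ over the coins, which is a function of $\bfO_{i-1}$. For every data sequence, Jensen's inequality shows that
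\[
\sum_{i=1}^nw_i^2\big[\{Y_i-\hat f_i(Z_i)\}^2-\{Y_i-f(Z_i)\}^2\big]
\]
is at most $B^2$ times the expected regret on the passed examples. It is therefore at most $B^2\calV_n(\calF)$. With $\hat\mu_i=\hat f_i$, the bound \eqref{eq:reduction} gives the last claim of the proposition.

For the first claim, note that $\hat y\mapsto\exp\{-w_i^2(Y_i-\hat y)^2/(8B^2)\}$ is concave on $[-1,1]$. Let $\hat\mu_i$ be the exponentially weighted average of $\hat f_i$ and $\mathsf m$, with learning rate $1/(8B^2)$. Its cumulative weighted loss exceeds that of either expert by at most $8B^2\log2\le6B^2$ \cite[Chapter 3]{cbl}. Now apply \eqref{eq:reduction}. \qed

\section{Proofs for Section \ref{sec:lower}}

\subsection{Proof of Theorem \ref{thm:mirror}}\label{app:mirror}

By rescaling $g$ and $\hat\tau$, assume that $B=1/2$. Put $k:=1/(1-\rho)\ge1$, so that $(2k-1)/k=1+\rho$. Throughout, $\mu_i$, $h_i$ and $\tau_i$ are the functions of the data defined by $\calI$. Set
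\[
\zeta_{2i-1}:=h_i(X_i)-\tau_i,\qquad\zeta_{2i}:=w_i\{Y_i-\mu_i(X_i,A_i)\},\qquad S:=\sum_{j=1}^{2n}\zeta_j=n\{\hat\tau_\calI^*-\tau(\calI)\}.
\]
Under $\calI$, given all earlier draws, each $\zeta_j$ is centered and lies in an interval of length at most one. Here we use $|h_i|\le B$ and $|w_i|\le B$. In particular, $\E_\calI S^2=nv_*^2(\calI)=:V$.

\paragraph{Step 1: embedding the experiment in Brownian motion}
A centered law on an interval is a mixture of centered laws on at most two points of that interval. The mixing measure can be chosen to depend measurably on the law \cite[Chapter 14]{kallenberg}.

Let $W$ be a standard Brownian motion, and let $\mathbf U$ be a sequence of independent uniform variables, independent of $W$. Starting from $T_0=0$, generate the experiment as follows. Each action is drawn from $\pi_i$ using a fresh uniform variable. For the context or outcome draw associated with $\zeta_j$:
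\begin{enumerate}[label=(\arabic*)]
\item use a fresh uniform variable to select a component, with support $\{l,r\}$, of the conditional law of $\zeta_j$ given the earlier draws;
\item let $T_j$ be the first time $u\ge T_{j-1}$ at which $W_u-W_{T_{j-1}}\in\{l,r\}$;
\item use a fresh uniform variable to draw the context or outcome from its conditional law given the earlier draws and $\zeta_j=W_{T_j}-W_{T_{j-1}}$.
\end{enumerate}
By the strong Markov property, $\bfO_n\sim\bbP_\calI$. With $T:=T_{2n}$, we have $S=W_T$. From now on, $\E$ refers to this probability space.

Let $\calW_u:=\sigma(\mathbf U,(W_s)_{s\le u})$, completed. The $T_j$ are stopping times of this filtration, and $\bfO_n$ is $\calW_T$-measurable. On $[T_{j-1},T_j]$ the path stays in an interval of length one. Since $\bbP(|W_1|\le1)<0.7$,
\begin{equation}\label{eq:tail}
\bbP(T_j-T_{j-1}\ge p)\le0.7^p\qquad\text{for all integers }p\ge0.
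\end{equation}
In particular, $\E T<\infty$.

\paragraph{Step 2: a hidden Gaussian variable}
Define
\[
H_u:=\int_u^\infty(1+s)^{-k}\,dW_s,\qquad G_u:=(1+u)^kH_u,\qquad\beta_u:=\frac{(2k-1)\,G_u}{1+u}.
\]
These variables are independent of $\calW_u$, and
\[
\E H_u^2=\frac{(1+u)^{1-2k}}{2k-1},\qquad\E\beta_u^2=\frac{2k-1}{1+u}.
\]
Integration by parts gives $G_u-G_0=k\int_0^uG_s(1+s)^{-1}ds-W_u$. Evaluating at $u=T$,
\begin{equation}\label{eq:drift}
\int_0^T\beta_u\,du=(1+\rho)(S+G_T-G_0).
\end{equation}
Optional stopping for the $L^2$-bounded martingale $H_0-H_u$ gives
\begin{equation}\label{eq:GT}
\E[G_T\mid\calW_T]=0,\qquad\E G_T^2=\frac{1+\E T}{2k-1}<\infty.
\end{equation}

Now reveal $H_0$ at time zero, and let $\calH_u:=\calW_u\vee\sigma(H_0)=\calW_u\vee\sigma(H_u)$. We claim that
\[
\widetilde W_u:=W_u-\int_0^u\beta_s\,ds
\]
is a Brownian motion in $(\calH_u)$. For $v>u$, the pair $(\widetilde W_v-\widetilde W_u,H_u)$ is centered Gaussian and independent of $\calW_u$. For $s\ge u$,
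\[
\E[\beta_sH_u]=(2k-1)(1+s)^{k-1}\E H_s^2=(1+s)^{-k},\qquad\E[(W_v-W_u)H_u]=\int_u^v(1+s)^{-k}ds.
\]
The pair is therefore uncorrelated, so $\widetilde W_v-\widetilde W_u$ is independent of $\calH_u$. Thus $\widetilde W$ is a continuous martingale with quadratic variation $u$, which proves the claim.

Put $I_j:=\int_{T_{j-1}}^{T_j}\beta_u\,du$. Since $\E T<\infty$, optional stopping for $\widetilde W$ yields
\begin{equation}\label{eq:comp}
\E[\zeta_j-I_j\mid\calH_{T_{j-1}}]=0.
\end{equation}

\paragraph{Step 3: the drift is small}
We show that
\begin{equation}\label{eq:Lambda}
\Lambda:=\sum_{j=1}^{2n}\E I_j^2\le Ck\log(en).
\end{equation}
For $u\in[T_{j-1},T_j)$, let $\alpha_u:=u-T_{j-1}$. Since $\int_0^\infty(1+r)^{-2}dr=1$, the Cauchy--Schwarz inequality gives
\[
I_j^2\le\int_{T_{j-1}}^{T_j}\beta_u^2(1+\alpha_u)^2\,du.
\]
The variable $(1+\alpha_u)^2\mathbf 1\{u<T\}$ is $\calW_u$-measurable, and hence independent of $\beta_u$. Writing $\psi(u)$ for its mean, we obtain
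\[
\Lambda\le(2k-1)\int_0^\infty\frac{\psi(u)}{1+u}\,du.
\]
If $u<T$ and $\alpha_u\ge p$ for an integer $p$, then $W$ stays in an interval of length one during $[u-p,u]$. This has probability at most $0.7^p$, so $\psi(u)\le C$. Moreover, by \eqref{eq:tail},
\[
\int_0^\infty\psi(u)\,du=\sum_{j=1}^{2n}\E\int_0^{T_j-T_{j-1}}(1+r)^2dr\le Cn.
\]
Using the first bound on $[0,n]$ and the second on $[n,\infty)$ proves \eqref{eq:Lambda}.

\paragraph{Step 4: construction of the instances}
Define the latent state
\[
L_i:=\big(H_0,\ T_1,\dots,T_{2i},\ (W_{u\wedge T_{2i}})_{u\ge0},\ \bfO_i\big).
\]
The $\sigma$-fields $\sigma(L_i)$ increase with $i$. The variables $I_1,\dots,I_{2i}$ are functions of $L_i$, because $H_u=H_0-\int_0^u(1+s)^{-k}dW_s$. Also, $L_i$ is $\calH_{T_{2i}}$-measurable, and $(L_{i-1},X_i,A_i)$ is $\calH_{T_{2i-1}}$-measurable.

The action is drawn with a fresh uniform variable. The conditional law of $(X_i,A_i,Y_i)$ given $L_{i-1}$ therefore factors as
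\[
\Xi_i'(dx\mid L_{i-1})\ \pi_i(x,\bfO_{i-1};a)\ \Gamma_i'(dy\mid L_{i-1},x,a),
\]
with the original policy in the middle. All spaces involved are standard Borel. By the kernel representation lemma \cite[Chapter 3]{kallenberg}, the conditional law of $L_i$ given $(L_{i-1},X_i,A_i,Y_i)$ is that of $F_i(L_{i-1},X_i,A_i,Y_i,\theta_i)$, for a measurable map $F_i$ and an independent uniform variable $\theta_i$.

Let $\theta:=(L_0,\theta_1,\dots,\theta_n)$, with independent coordinates. For fixed $\theta$, the recursion
\[
L_i=F_i(L_{i-1},X_i,A_i,Y_i,\theta_i)
\]
expresses $L_{i-1}$ as a function of $\bfO_{i-1}$. Substituting this function into $(\Xi_i',\Gamma_i')$ defines an instance $\calI_\theta$. Drawing $\theta$ and then running $\calI_\theta$ reproduces the joint law of $(L_0,\dots,L_n,\bfO_n)$. This proves (i), and it allows us to compute averages over the mixture on the Brownian space.

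The $i$-th summand of $\hat\tau^*_\calI$ is $\tau_i+\zeta_{2i-1}+\zeta_{2i}$. Like every \textsf{AIPW} summand, it has conditional mean $\tau_i^\theta$ under $\calI_\theta$. By \eqref{eq:comp},
\begin{align*}
d_i:=\tau_i^\theta-\tau_i&=\E[\zeta_{2i-1}+\zeta_{2i}\mid L_{i-1}]=\E[I_{2i-1}+I_{2i}\mid L_{i-1}],\\
w_i(\mu_i^\theta-\mu_i)(X_i,A_i)&=\E[\zeta_{2i}\mid L_{i-1},X_i,A_i]=\E[I_{2i}\mid L_{i-1},X_i,A_i].
\end{align*}
Jensen's inequality and \eqref{eq:Lambda} now give (ii).

\paragraph{Step 5: comparison of the risks}
Let $M:=\sum_i(I_{2i-1}+I_{2i}-d_i)$. This is a sum of martingale differences for $(\sigma(L_i))$, and $G_0=H_0$ is a function of $L_0$. Hence
\begin{equation}\label{eq:M}
\E[MG_0]=0,\qquad\E M^2+\sum_i\E d_i^2=\sum_i\E(I_{2i-1}+I_{2i})^2\le2\Lambda.
\end{equation}
Under the mixture, the scaled error of the oracle is
\[
S':=n\{\hat\tau^*_\calI-\tau(\calI_\theta)\}=\sum_{i}(\zeta_{2i-1}+\zeta_{2i}-d_i).
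\]
This is also a sum of martingale differences, so $\E S'^2=V-\sum_i\E d_i^2$. The last assertion of (iii) follows. Since $\sum_id_i=\int_0^T\beta_u\,du-M$, the identity \eqref{eq:drift} gives
\begin{equation}\label{eq:flip}
S'=-\rho S-(1+\rho)G_T+Q,\qquad\text{where }Q:=(1+\rho)G_0+M.
\end{equation}
By \eqref{eq:M}, $\E Q^2=(2k-1)/k^2+\E M^2\le1+\E M^2$.

Take any estimator, and let $D:=n(\hat\tau-\hat\tau^*_\calI)$. If $\E D^2=\infty$, then its risk under the mixture is infinite, because $S'$ is bounded. So assume $\E D^2<\infty$. Since $D$ is $\calW_T$-measurable, \eqref{eq:GT} gives $\E[DG_T]=0$. Using \eqref{eq:flip},
\begin{align*}
n\,\calR(\hat\tau,\calI)&=\E(D+S)^2=\E D^2+2\E[DS]+V,\\
n\,\E_\theta\calR(\hat\tau,\calI_\theta)&=\E(D+S')^2=\E D^2-2\rho\,\E[DS]+2\E[DQ]+V-\sum_i\E d_i^2.
\end{align*}
Multiply the first line by $\rho$ and add the second. The terms $\E[DS]$ cancel. Since $2DQ\ge-D^2/2-2Q^2$, the sum is at least
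\[
(1+\rho)V+\tfrac12\E D^2-2\E Q^2-\sum_i\E d_i^2\ \ge\ (1+\rho)V+\tfrac12\E D^2-2-4\Lambda.
\]
Dividing by $n$ and applying \eqref{eq:Lambda} proves \eqref{eq:mirror}. \qed

\subsection{Proofs of Theorem \ref{thm:regret} and Corollary \ref{cor:regret}}\label{app:regret}

Both excesses are non-negative. Indeed, $U$ vanishes on an instance with a constant context and a constant, perfectly predicted outcome. If an excess is infinite, the claims are immediate, with the convention $0\cdot\infty=0$. So assume that both are finite.

Fix $\eta>0$, and take the tree and the random path $\epsilon$ of Lemma~\ref{lem:hard}. We give three explanations of one data distribution.

\paragraph{The baseline is correct}
Let $\calI$ be the instance in which $X_i$ is the node $(z_i,m_i)$ reached by the path $(Y_1,\dots,Y_{i-1})$, and $Y_i\in\{\pm1\}$ has mean $m_i$ under both actions. Then $\tau(\calI)=0$, and
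\[
v^2:=v_*^2(\calI)=\frac4n\,\E\sum_{i=1}^n(\epsilon_i-m_i)^2.
\]

\paragraph{The population is fixed}
For each path $\epsilon$, let $\calJ_\epsilon$ be the instance in which $X_i$ is the $i$-th node on that path and $Y_i=\epsilon_i$ under both actions. Then $\tau(\calJ_\epsilon)=0$ and $U(\calJ_\epsilon,f)=\frac4n\sum_i\{\epsilon_i-f(z_i)\}^2$. Averaging $\bbP_{\calJ_\epsilon}$ over the random path gives $\bbP_\calI$. By Lemma~\ref{lem:hard},
\begin{equation}\label{eq:real}
\calR(\hat\tau,\calI)=\E_\epsilon\calR(\hat\tau,\calJ_\epsilon)\le v^2+\frac{\calE(\hat\tau,\calF)-4\{\calV_n(\calF)-\eta\}}{n}.
\end{equation}

\paragraph{There is a hidden treatment effect}
Let $(\calI_\theta)$ be the family given by Theorem~\ref{thm:mirror} for $\calI$. By part (i), almost every $\bbP_{\calI_\theta}$ is concentrated on the finite support of $\bbP_\calI$. Under such an instance, $X_i$ is determined by $\bfO_{i-1}$, so the context term in \eqref{eq:U} vanishes. Thus $U(\calI_\theta,\mathsf m)=\frac4n\E_{\calI_\theta}\sum_i(Y_i-m_i)^2$. By part (i) again, its average over $\theta$ is $v^2$. Therefore
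\begin{equation}\label{eq:fake}
\E_\theta\calR(\hat\tau,\calI_\theta)\le v^2+\frac{\calE(\hat\tau,\{\mathsf m\})}{n}.
\end{equation}

Insert \eqref{eq:real} and \eqref{eq:fake} into \eqref{eq:mirror}. The terms $(1+\rho)v^2$ cancel, and letting $\eta\to0$ proves \eqref{eq:regret}.

Part (i) of the corollary is the case $\rho=1/2$. For part (ii), write $\rho=1-1/k$. Since $\calE(\hat\tau,\calF)\ge0$, the total excess is at least $4\calV-4\calV/k-Ck\ell$. Choose $k=\max\{1,\sqrt{\calV/\ell}\}$. For part (iii), the excess over $\calF\cup\{\mathsf m\}$ is the larger of the two excesses, so it is at least half their sum. The upper bounds are Proposition~\ref{prop:upper} with $B=2$. \qed

\subsection{Proof of Theorem \ref{thm:equiv}}\label{app:equiv}

Proposition~\ref{prop:upper} shows that (a) implies (b). To see that (a) implies (c), run one minimax forecaster for each action, on the rounds in which that action is played. Applying \eqref{eq:reduction} with $\mu(z,a)=f_a(z)$ gives $\calR\le v_*^2+8\calV_n(\calF)/n$ at every well-specified instance.

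For the converses, suppose that (a) fails and that $\hat\tau_n$ satisfies (b) or (c). Since $|\tau|\le2$, we may clip $\hat\tau_n$ to $[-2,2]$. Apply Lemma~\ref{lem:thr} with $N=2^n-1$, taking $f^*$ to be a center if $\calF$ is star-shaped. We choose $\eta=\eta_n\to0$ below. We always require $\eta<|c_0-c_1|/2$, so that the points $z_j$ are distinct.

\paragraph{A common context mechanism}
The contexts perform bisection on $\{0,\dots,2^n-1\}$. Given the current block of indices, the context is $z_j$, where $j$ is the smallest element of the upper half of the block. If the outcome is closer to $c_0$ than to $c_1$, the upper half is kept. Otherwise the lower half is kept. All instances below use this mechanism, so revealing it to the estimator does not affect the argument. The mechanism is deterministic, so the context term in $v_*^2$ and in $U$ is zero.

\paragraph{Two families of outcome kernels}
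For $0\le l\le N$, let $\calI_l$ have outcome $c_0$ at $z_j$ if $j\le l$, and outcome $c_1$ otherwise, under both actions. Then
\[
\tau(\calI_l)=0,\qquad v_*^2(\calI_l)=0,\qquad U(\calI_l,f_l)\le4\eta^2.
\]
For integers $0\le t\le\sqrt n/4$, let $\calJ_t$ have, at every context, outcome $c_1$ with probability $1/2+at/\sqrt n$ under action $a$, and outcome $c_0$ otherwise. Then
\[
\tau(\calJ_t)=\frac{2t(c_1-c_0)}{\sqrt n},\qquad v_*^2(\calJ_t)\le U(\calJ_t,f)\le16\quad\text{for every }f\in\calF.
\]
We claim that
\begin{equation}\label{eq:claim}
\max_l\calR(\hat\tau_n,\calI_l)\to0,\qquad\limsup_{n\to\infty}\calR(\hat\tau_n,\calJ_t)\le16\quad\text{for each fixed }t.
\end{equation}
Under (b), this is immediate.

Under (c), we approximate these instances by well-specified ones. On $\{z_1,\dots,z_N\}$, the mean function of $\calI_l$ is within $\eta$ of $f_l$. Each constant $c$ between $c_0$ and $c_1$ is also within $\eta$ of a member of $\calF$ on these points. This is clear if $\calF$ contains the constants. If $\calF$ is star-shaped, then $c$ lies on the segment from $c^*$ to $c_0$ or on the segment from $c^*$ to $c_1$. We use the corresponding convex combination of $f^*$ with $f_N$ or with $f_0$.

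To move the mean of an outcome law from $c$ to $c'\in(c,1]$, mix it with a point mass at $1$, with weight $(c'-c)/(1-c)$. For $c'<c$, use a point mass at $-1$. At contexts other than the $z_j$, which never occur, use any law with the required mean. This makes each instance well specified.

For fixed $n$, the original means $c$ range over a finite set that does not depend on $\eta$. Hence the mixing weights tend to zero uniformly as $\eta\to0$. So do the total variation distances between the original and modified data laws, and the targets differ by at most $2\eta$ as functions of the data. We can thus choose $\eta_n$ so that the modification changes $v_*^2$, and the risk of every $[-2,2]$-valued estimator, by at most $1/n$. Then (c) implies \eqref{eq:claim}.

\paragraph{The contradiction}
If $l$ is uniform on $\{0,\dots,N\}$, the outcomes under $\calI_l$ are independent, uniform on $\{c_0,c_1\}$, and independent of the actions. The uniform mixture of the $\calI_l$ therefore has the same data law as $\calJ_0$. All these instances have target zero, so \eqref{eq:claim} gives $n\,\E_{\calJ_0}\hat\tau_n^2\to0$.

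The likelihood ratio of $\calJ_t$ to $\calJ_0$ has second moment $(1+4t^2/n)^n\le e^{4t^2}$. By the Cauchy--Schwarz inequality, $\sqrt n\,\E_{\calJ_t}|\hat\tau_n|\to0$. It follows that
\[
\liminf_{n\to\infty}\calR(\hat\tau_n,\calJ_t)\ge4t^2(c_1-c_0)^2.
\]
For large $t$, this contradicts \eqref{eq:claim}. \qed

\subsection{Proof of Proposition \ref{prop:thresholds}}\label{app:thresholds}

Bisection with random labels gives $\calV_n(\calF)\ge n$. At a well-specified instance the means are $\pm1$, so $Y_i=f_{A_i}(X_i)$ almost surely. The oracle estimator is then $\hat\tau^*_\calI=\frac1n\sum_i(f_{+1}-f_{-1})(X_i)$.

Fix an action $a$, and let $K:=\lceil3\log_2n\rceil$ with $n\ge2$. For a threshold $s$ and a round $r$, list in order the rounds $i>r$ such that $s<X_i\le X_r$ or $X_r\le X_i\le s$. Call $s$ \emph{plausible} if both of the following hold:
\begin{enumerate}[label=(\roman*)]
\item it agrees with every outcome observed under action $a$;
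\item for every $r$ whose list has at least $K$ entries, action $a$ was played in one of the first $K$ entries.
\end{enumerate}
For the true threshold, whether round $i$ belongs to a given list is determined before $A_i$ is drawn. The true threshold is therefore plausible with probability at least $1-n2^{-K}\ge1-n^{-2}$.

Suppose that $s<s'$ are both plausible. By (i), action $a$ was never played at a context in $(s,s']$. Let $r$ be the first round with $X_r\in(s,s']$, if there is one. Every later such round belongs to the list for $(s,r)$ or to the list for $(s',r)$. Both lists contain only contexts in $(s,s']$, so by (ii) each has fewer than $K$ entries. Hence $s$ and $s'$ disagree on fewer than $2K$ rounds.

Let $\hat f_a$ be given by a plausible threshold, or by an arbitrary one if none exists. Plausibility depends only on the labels that a threshold assigns to $X_1,\dots,X_n$, so this is a choice among finitely many candidates. The estimator $\hat\tau_n:=\frac1n\sum_i(\hat f_{+1}-\hat f_{-1})(X_i)$ satisfies
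\[
n\,\E_\calI\big[(\hat\tau_n-\hat\tau_\calI^*)^2\big]\le\frac{64K^2+32}{n}.
\]
Since $v_*^2(\calI)\le4$, the triangle inequality in $L^2$ gives $\calR(\hat\tau_n,\calI)\le v_*^2(\calI)+o(1)$, uniformly over well-specified instances. \qed

\end{document}
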